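\documentclass[aps,pre,onecolumn,amssymb,amsmath,nofootinbib]{revtex4-2}
\usepackage{bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Transient stability of large predator-prey networks:\\ a sharp criterion and the degree exponent $5/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which degree distributions allow an infinitely large predator-prey network to be stabilized by finite self-regulation. We consider linear dynamics on uncorrelated, locally tree-like graphs of finite mean degree. The couplings are bounded i.i.d.\ pairs of opposite sign, neither all unidirectional nor exactly antisymmetric. We prove that the mean squared response of the limiting tree has a finite exponential growth rate if and only if the sums $\sum_{n^2\le k<(n+1)^2}k^2p_k$ are bounded, where $p_k$ is the degree distribution. For a power law with exponent $\gamma$ this means $\gamma\ge 5/2$. When the condition fails, the time-integrated response of finite networks diverges with their size, whatever the self-regulation. For $2<\gamma<5/2$ and degrees cut off at a large value $L$, we obtain the asymptotically exact growth rate. It is proportional to $L^{5/2-\gamma}$ and involves only two moments of the couplings. Finally, for Erd\H{o}s-R\'enyi graphs, and for Chung-Lu graphs with $\gamma>5/2$ and the structural cutoff, we prove that the real part of the leading eigenvalue is bounded above in probability. The Erd\H{o}s-R\'enyi case had been predicted with the cavity method.
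\end{abstract}

\maketitle

\section{Introduction}

Food webs are sparse, their degrees are heterogeneous, and their links act in both directions: the prey feeds the predator and the predator depletes the prey. Since the work of May \cite{May}, a central question has been whether such a system can remain stable as it grows. On dense graphs, predator-prey signs improve the stability bound only by a constant factor \cite{AT}. On sparse graphs the answer may depend on the topology. The question concerns the transient that follows a perturbation as much as the eigenvalues, since the transient is what one observes \cite{NC}.

Near a stationary point, the deviations $\bm y\in\mathbb{R}^N$ obey $\dot{\bm y}=(A-\mu)\bm y$, where $\mu$ is a uniform self-regulation. The average of $|\bm y(t)|^2$ over initial conditions on the unit sphere is $e^{-2\mu t}S_N(t;A)$, and we measure the whole transient by its time integral:
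\begin{equation}
S_N(t;A)=\frac1N\mathrm{Tr}\,e^{A^Tt}e^{At},\qquad I_N(\mu)=\int_0^\infty e^{-2\mu t}S_N(t;A)\,\dd t .
\end{equation}
We write $\lambda_1$ for an eigenvalue of $A$ with the largest real part.

For fully connected systems, the limit $S(t)$ of $S_N$ is well understood \cite{MC,MBO,EKR}. Tarnowski, Neri and Vivo \cite{TNV} asked how it depends on the topology of a sparse network. They derived recursion relations valid on any tree and solved them for unidirectional links. On directed random graphs they found that the degrees and couplings enter through a single number. They did not solve the case of reciprocal links.

Later work on reciprocal links has concentrated on eigenvalues. Using the cavity method and numerics, Mambuca, Cammarota and Neri \cite{MCN} found that $\re\lambda_1$ stays finite on predator-prey Erd\H{o}s-R\'enyi graphs although $\|A\|$ diverges. A small fraction of mutualistic or competitive links destroys this property. Valigi, Neri and Cammarota \cite{VNC} proposed a sufficient condition, strong local sign stability. It requires a bounded number of short cycles, and so does not cover degrees of infinite variance. Diagonal disorder is studied in Ref.~\cite{GVC} and degree heterogeneity in Ref.~\cite{YML}. These studies are not rigorous. The proofs that we know at finite mean degree concern directed graphs, see e.g.\ Refs.~\cite{Coste,CZ}.

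In this paper
\begin{equation}
A_{ij}=D_i\delta_{ij}+C_{ij}J_{ij},
\end{equation}
with the following independent ingredients, which are assumed throughout.
\begin{itemize}
\item The $D_i$ are i.i.d.\ in $[-1,0]$.
\item The pairs $(J_{ij},J_{ji})$, $i<j$, are i.i.d.\ copies of an exchangeable pair $(J,J')\in[-1,1]^2$ such that
\begin{equation}
JJ'\le0,\qquad 0<\bar a<\sigma^2,\qquad\text{where}\quad \bar a=-\E[JJ'],\quad\sigma^2=\E[J^2]. \label{couplings}
\end{equation}
Some of the links may be unidirectional. Since $\sigma^2-\bar a=\E(J+J')^2/2$, the last inequality only excludes exactly antisymmetric couplings, for which $S_N\le1$.
\item $C$ is the adjacency matrix of a simple undirected graph. As $N\to\infty$, it converges locally in probability to the following random tree. The root has $k$ children with probability $p_k$. Every other node independently has $k$ children with probability $\hat p_k=(k+1)p_{k+1}/c$, where $c=\sum_kkp_k\in(0,\infty)$.
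\end{itemize}
The last item holds for random graphs with prescribed degrees or expected degrees, when their empirical law and its mean converge \cite{vdH}. Any bounded couplings and decay rates can be brought to the above ranges by rescaling time and shifting $\mu$.

We show that stability is decided by
\begin{equation}
Q(p)=\sup_{n\ge1}\ \sum_{n^2\le k<(n+1)^2}k^2p_k . \label{Q}
\end{equation}
The response of the limiting tree has a finite growth rate if and only if $Q(p)<\infty$. If $Q(p)=\infty$, then $I_N(\mu)\to\infty$ in probability for every $\mu$ (Theorem~\ref{T1}). For $p_k\sim bk^{-\gamma}$ the threshold is $\gamma=5/2$. For $2<\gamma<5/2$ we compute how the growth rate diverges with a cutoff on the degrees, including the prefactor (Theorem~\ref{T2}). For Erd\H{o}s-R\'enyi graphs, and for Chung-Lu graphs with $\gamma>5/2$ and weights at most $\sqrt{cN}$, we prove that $\re\lambda_1$ is bounded above in probability. The same holds for $I_N(\mu)$ at large $\mu$ if the law of the couplings is invariant under a change of sign (Theorem~\ref{T3}).

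The picture behind Eq.~\eqref{Q} is simple. A node of large degree $k$ and its neighbors form an oscillator of frequency $\sqrt{\bar ak}$, which is harmless on its own. Two adjacent hubs amplify each other only when their frequencies agree up to $O(1)$, that is, when their degrees agree up to $O(\sqrt k)$. Up to a constant factor, the sum in Eq.~\eqref{Q} counts the neighbors of a hub that are in tune with it. The exponent $5/2$ also occurs in a theorem of Chung, Lu and Vu on symmetric adjacency matrices \cite{CLV}, where it separates two regimes in both of which $\lambda_1$ diverges.

Section~\ref{S2} defines the growth rate in terms of the resolvent of the tree. Section~\ref{S3} reduces the recursion relations to a scalar problem, with controlled errors. Section~\ref{S4} proves Theorems~\ref{T1} and \ref{T2}, and Sec.~\ref{S5} proves Theorem~\ref{T3}. Section~\ref{S6} lists what remains open. Three technical proofs are given in the appendices.

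We write $z=\mu+\ii\omega$. The letter $K$ denotes constants that may change from line to line and never depend on $z$ or $N$.

\section{Mapping onto a resolvent problem}\label{S2}

Let $G(z)=(z-A)^{-1}$. If $\re\lambda_1\ge\mu$, then $I_N(\mu)=\infty$. Otherwise Plancherel's theorem gives
\begin{equation}
I_N(\mu)=\frac1{2\pi}\int\frac1N\sum_{o,v}|G_{vo}(\mu+\ii\omega)|^2\,\dd\omega . \label{planch}
\end{equation}
The integrand is the two-point correlator of Ref.~\cite{TNV} at complex conjugate arguments. We now construct its counterpart on the limiting tree.

Let $o$ be the root, $\partial v$ the set of children of $v$, and $a_{vl}=-J_{vl}J_{lv}\in[0,1]$. For $\mu>0$ consider the cavity equations
\begin{equation}
g_v=\Big(z-D_v+\sum_{l\in\partial v}a_{vl}g_l\Big)^{-1}. \label{cavity}
\end{equation}
Appendix~\ref{AA} shows that their iteration from $g=0$ converges almost surely. The limit $g_v(z)$ is analytic for $\mu>0$, depends only on the subtree of $v$, and satisfies
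\begin{equation}
\re g_v\ge\mu|g_v|^2,\qquad\text{and hence}\quad |g_v|\le1/\mu . \label{pos}
\end{equation}
Set $u_o=g_o$ and $u_l=g_lJ_{lv}u_v$ for $l\in\partial v$. Substitution shows that $(z-A)u=e_o$, where $e_o$ is the unit vector at the root. We define
\begin{equation}
\mathcal W(z)=\E\sum_v|u_v(z)|^2,\qquad
\Gamma(p)=\inf\Big\{\mu>0:\ \sup_{\mu'\ge\mu}\int\mathcal W(\mu'+\ii\omega)\,\dd\omega<\infty\Big\},
\end{equation}
with $\inf\emptyset=\infty$.

The number $\Gamma$ is the growth rate of the response. If it is finite, the Paley-Wiener theorem shows that $u$ is the Laplace transform of a solution of $\dot{\bm y}=A\bm y$, $\bm y(0)=e_o$. The function $S(t)=\E|\bm y(t)|^2$ then satisfies $\int e^{-2\mu t}S(t)\dd t<\infty$ for $\mu>\Gamma$. This integral diverges for $0<\mu<\Gamma$, by analytic continuation and Plancherel's theorem. We therefore call the network \emph{transiently stabilizable} if $\Gamma<\infty$.

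When the degrees of the graphs are bounded, $A$ is a bounded operator and $u=(z-A)^{-1}e_o$ for large $\mu$, so that $\bm y(t)=e^{At}e_o$. Expanding the exponential and using $|S'|\le KS$, we find
\begin{equation}
S(t)=\lim_{N\to\infty}\E S_N(t;A),\qquad \Gamma=\max\Big\{0,\limsup_{t\to\infty}\frac{\log S(t)}{2t}\Big\}. \label{bounded}
\end{equation}
For arbitrary degrees, instability of the tree is inherited by the finite networks.

\begin{proposition}\label{P1}
If $0<\mu<\Gamma(p)$, then $I_N(\mu)\to\infty$ in probability.
\end{proposition}

The proof is in Appendix~\ref{AB}.

\section{Tree graphs with reciprocal links}\label{S3}

In this section we reduce the problem to the single function $m(z)=m_1+\ii m_2=\bar a\,\E g$, where $g$ is the cavity function of a node other than the root. Note that $m_1>0$. Define
\begin{equation}
\Psi(z)=\sum_k\frac{\hat p_k}{|z+km|^2},\qquad \Phi(z)=\sum_k\frac{k\,\hat p_k}{|z+km|^2}.
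\end{equation}
Both are finite and continuous, because $k/|z+km|^2\le1/(4\mu m_1)$. Let $p^L$ denote $p$ conditioned on $k\le L$.

\begin{proposition}\label{P2}
There are constants $\mu_0$ and $K_0$ such that the following holds for $\mu\ge\mu_0$.
\begin{enumerate}
\item[(i)] The function $m$ obeys the sum rules
\begin{align}
m_1&=\big(1+O(1/\mu)\big)\,\bar a\,(\mu\Psi+m_1\Phi), \label{R}\\
-m_2&=\bar a\,(\omega\Psi+m_2\Phi)+O\big(1/(\mu|z|)\big). \label{I}
\end{align}
\item[(ii)] $\Psi\le K/|z|^2$ and $|zm-\bar a|\le\bar a/2$. Moreover $zm\to\bar a$ uniformly as $|z|\to\infty$.
\item[(iii)] If $\Gamma<\mu$, then $\sigma^2\Phi\le e^{K_0/\mu}$ on the line $\re z=\mu$.
\item[(iv)] If $\sup_{\re z\ge\mu}\sigma^2\Phi(z)<e^{-K_0/\mu}$, then $\Gamma\le\mu$.
\end{enumerate}
The constants and the convergence are uniform over the laws $p^L$ with $L$ large.
\end{proposition}

Replacing the sum in Eq.~\eqref{cavity} by $km$ is the effective medium approximation used for symmetric networks \cite{DGMS,NN}. We first show that the inequality \eqref{pos} makes it accurate to relative order $1/\mu$, at all frequencies and for all degrees. We then derive the sum rules, and finally sum over paths.

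\subsection{A concentration estimate}

\begin{lemma}\label{L1}
Let $\mu\ge6$ and let $X_1,\dots,X_k$ be independent, with $\re X_l\ge\mu|X_l|^2$. Put $\zeta=z+\sum_lX_l$ and $\zeta_0=\E\zeta$. For any random variable $\beta$ with $|\beta|\le3$, possibly dependent on the $X_l$,
\begin{equation}
\E|\zeta+\beta|^{-2}=\big(1+O(1/\mu)\big)|\zeta_0|^{-2},
\end{equation}
with an absolute implied constant.
\end{lemma}

\emph{Proof.} Since $|\zeta|\ge\mu$, we may take $\beta=0$. Let $R=|\zeta_0|$ and $\xi=\zeta-\zeta_0$. We have $|X_l|\le1/\mu$ and $R\ge\mu+\mu\sum_l\E|X_l|^2$. Therefore
\[
\E|\xi|^2\le R/\mu,\qquad \E|\xi|^4\le3(R/\mu)^2+4R/\mu^3\le 4R^2/\mu^2 .
\]
Distinguishing $|\xi|\le R/2$ from $|\xi|>R/2$ gives
\[
\Big|\frac{\zeta_0}{\zeta}-1\Big|^2=\frac{|\xi|^2}{|\zeta|^2}\le\frac{4|\xi|^2}{R^2}+\frac{4|\xi|^4}{R^2\mu^2}.
\]
The right-hand side has mean $O(\mu^{-2})$. The claim follows from the triangle inequality in $L^2$. $\square$

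\subsection{Sum rules}

At a node with $k$ children, the variables $X_l=a_{vl}g_l$ are i.i.d., have mean $m$, and satisfy the hypothesis of Lemma~\ref{L1}. Hence $\E|g|^2=(1+O(1/\mu))\Psi$, and
\begin{equation}
|m|\le\E|X_l|\le K\sqrt\Psi. \label{mPsi}
\end{equation}
For each child $l$ we also have
\begin{equation}
|g_v|^2=\big(1+O(1/\mu)\big)\Big|z+\sum_{l'\ne l}X_{l'}\Big|^{-2}, \label{drop}
\end{equation}
with a deterministic error bound. The last factor is independent of the link to $l$ and of the subtree of $l$. Its mean is $(1+O(1/\mu))|z+km|^{-2}$, by Lemma~\ref{L1} and $|m|\le1/\mu$.

Now average the identity $g_v^*=|g_v|^2(z-D_v+\sum_lX_l)$, using Eq.~\eqref{drop} in the term with index $l$. In the real part all terms are nonnegative, and we obtain Eq.~\eqref{R}. The imaginary part gives Eq.~\eqref{I} with the error $O\big((|\omega|\Psi+\Phi\sqrt\Psi)/\mu\big)$.

Equation \eqref{R} implies $\bar a\Phi\le2$ for large $\mu$. Splitting the sum $\Psi$ at $k|m|=|z|/2$ and using Eq.~\eqref{mPsi}, we get
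\[
|z|^2\Psi\le4+2|z||m|\Phi\le4+K\sqrt{|z|^2\Psi}.
\]
Thus $\Psi\le K/|z|^2$, which also completes the proof of Eq.~\eqref{I}.

Finally, $zg_v-1=(D_v-\sum_lX_l)g_v$. If $k\le k_1$, this is at most $(1+k_1)|g_v|$ in modulus. For $k>k_1$ we use the Cauchy-Schwarz inequality and $\E|zg-1|^2\le K$. This gives, for every $k_1$,
\begin{equation}
|zm-\bar a|\le K\frac{1+k_1}{|z|}+K\Big(\sum_{k>k_1}\hat p_k\Big)^{1/2},
\end{equation}
and (ii) follows. The degree distribution has entered only through the tail of $\hat p$, which does not increase under truncation.

\subsection{Summation over paths}

Let $\mathcal W_n$ be the contribution to $\mathcal W$ of the nodes at distance $n$ from the root. For a path $o=v_0,\dots,v_n$,
\[
|u_{v_n}|^2=\prod_{r=0}^n|g_{v_r}|^2\prod_{r=1}^nJ_{v_rv_{r-1}}^2 .
\]
Apply Eq.~\eqref{drop} at each $v_r$ with $r<n$, taking $l=v_{r+1}$. Given the numbers of children along the path, all factors are then independent.

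A node with $k$ children offers $k$ ways to continue the path. Up to factors $1+O(1/\mu)$, the root therefore contributes $c\Psi$, each intermediate node $\Phi$, the last node $\Psi$, and each link $\sigma^2$. Hence
\begin{equation}
\mathcal W_n=e^{O(n/\mu)}\,c\,\sigma^2\Psi^2\,(\sigma^2\Phi)^{n-1},\qquad n\ge1. \label{Wn}
\end{equation}
In addition $\mathcal W_0\le K(|z|^{-2}+c\Psi)$, since $p_k\le c\hat p_{k-1}$ for $k\ge1$.

If $\Gamma<\mu$, then $\sum_n\mathcal W_n$ converges almost everywhere on the line $\re z=\mu$. Together with the continuity of $\Phi$, this proves (iii). Under the hypothesis of (iv), the series is bounded by a constant times $|z|^{-2}$ on the whole half-plane, so $\Gamma\le\mu$. This proves Proposition~\ref{P2}.

\section{Random graphs with a prescribed degree distribution}\label{S4}

We can now state the criterion and the growth rate.

\begin{theorem}\label{T1}
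For the ensemble defined in the Introduction,
\[
\Gamma(p)<\infty\quad\Longleftrightarrow\quad Q(p)<\infty .
\]
If $Q(p)<\infty$, then also $\limsup_{L\to\infty}\Gamma(p^L)<\infty$. If $Q(p)=\infty$, then $I_N(\mu)\to\infty$ in probability for every $\mu$.
\end{theorem}

\begin{theorem}\label{T2}
For the same ensemble, let $p_k\sim bk^{-\gamma}$ with $b>0$ and $2<\gamma<5/2$. As $L\to\infty$,
\begin{equation}
\Gamma(p^L)\sim\Gamma_*(L):=\frac{\pi b}{2c}\,\frac{\sigma^2-\bar a}{\sqrt{\bar a}}\;L^{5/2-\gamma}. \label{rate}
\end{equation}
\end{theorem}

By Eq.~\eqref{bounded}, Theorem~\ref{T2} describes the growth of the function $S(t)$ of Ref.~\cite{TNV} on graphs of maximal degree $L$. The formula does not involve the diagonal disorder, and the couplings enter only through $(\sigma^2-\bar a)/\sqrt{\bar a}$.

For a power law, the sum in Eq.~\eqref{Q} is of order $n^{5-2\gamma}$, which gives the threshold $5/2$. Every law of finite variance has $Q<\infty$. However, the criterion is not a moment condition. The law $p_k\propto k^{-5/2}$ is stabilizable although its moment of order $3/2$ is infinite. The law carried by the powers of two with $p_{2^j}\propto j4^{-j}$ is not stabilizable, although all its moments of order less than $2$ are finite.

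If all links of the same graph are made unidirectional, so that $\bar a=0<\sigma^2$, then $g_v=1/(z-D_v)$ and $\mathcal W_2=\infty$ for every $\gamma\le3$. An arbitrarily small fraction of predator-prey links therefore restores stabilizability throughout $5/2\le\gamma\le3$.

\subsection{Sufficiency of the criterion}

Let $m$ be any complex number with $\re m\ge0$ and $|zm|\ge\bar a/8$, and put $s=\sqrt{|z|/|m|}$. For real $k\ge0$ we have $|z+km|\ge\mu$ and
\[
|z+km|\ge|m|\,|k-s^2|\ge\sqrt{|zm|}\;|\sqrt k-s| .
\]
Consequently, for $\mu\ge2$,
\begin{equation}
|z+km|\ge\frac{\mu+|n-s|}{K}\qquad\text{whenever } n^2\le k<(n+1)^2 . \label{detune}
\end{equation}
Let $Q_n=\sum_{n^2\le k<(n+1)^2}k\hat p_k$. Since $k\hat p_k=k(k+1)p_{k+1}/c$, the sequence $Q_n$ is bounded if and only if $Q(p)<\infty$. In that case Proposition~\ref{P2}(ii) and Eq.~\eqref{detune} give
\[
\Phi(z)\le K\sum_n\frac{Q_n}{(\mu+|n-s|)^2}\le\frac K\mu\,\sup_nQ_n .
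\]
By Proposition~\ref{P2}(iv), $\Gamma$ is finite. The bound is uniform over the laws $p^L$ with $L$ large.

\subsection{Necessity of the criterion}

Suppose that $\Gamma<\infty$, and put $\tau=\bar a/\sigma^2<1$. Fix a large $\mu>\Gamma$. By Proposition~\ref{P2}(iii), the coefficient of $m_1$ on the right of Eq.~\eqref{R} is at most $(1+\tau)/2$. Hence, for all $\omega$,
\begin{equation}
m_1\le K\mu\Psi\le K\mu/|z|^2. \label{width}
\end{equation}
By Proposition~\ref{P2}(ii), $m_2\sim-\bar a/\omega$ as $\omega\to\infty$. For large $n$, the continuous function $\omega+n^2m_2$ is thus negative at $\omega=n\sqrt{\bar a}/2$ and positive at $\omega=2n\sqrt{\bar a}$. Choose a zero between these points. At this frequency, for $n^2\le k<(n+1)^2$,
\[
|z+km|\le\mu+n^2m_1+(2n+1)|m|\le K\mu .
\]
It follows that $Q_n\le K\mu^2\Phi\le K\mu^2$ for all large $n$, so $Q(p)<\infty$.

The last assertion of Theorem~\ref{T1} follows from Proposition~\ref{P1}, since $I_N$ decreases with $\mu$. $\square$

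\subsection{The growth rate below the threshold}

We prove Theorem~\ref{T2}. In this subsection $m$, $\Psi$ and $\Phi$ refer to $p^L$. Limits are taken along sequences with $L\to\infty$ and $\mu\to\infty$. By complex conjugation we may assume $\omega\ge0$.

\emph{Degrees that are out of tune.} Fix $\epsilon>0$. If $|z+km|\ge\epsilon|z|$, then $k|m|\le(1+1/\epsilon)|z+km|$. Since $|m|\ge\bar a/(2|z|)$, the corresponding term of $\Phi$ is at most $K_\epsilon\hat p_k\min\{1,k/|z|^2\}$, where $\hat p$ belongs to the untruncated law. By dominated convergence, these terms contribute $o(1)$ to $\Phi$.

\emph{Degrees that are in tune.} Suppose that $\mu=o(\omega)$ and $\bar a\Phi\to\phi\in[0,1)$. Write
\[
|z+km|^2=|m|^2\big[(k-k_0)^2+\kappa^2\big],\qquad k_0=-\re\frac zm,\qquad \kappa=\frac{\omega m_1-\mu m_2}{|m|^2}.
\]
From $zm\to\bar a$ we get $m_2\sim-\bar a/\omega$ and $k_0\sim\omega^2/\bar a$. Equations \eqref{I} and \eqref{R} then give, in this order,
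\[
\Psi\sim\frac{1+\phi}{\omega^2},\qquad m_1\sim\frac{\bar a\mu}{\omega^2}\,\frac{1+\phi}{1-\phi},\qquad\text{so that}\quad |m|^2\kappa\sim\frac{2\bar a\mu}{(1-\phi)\,\omega}.
\]
In particular $1\ll\kappa\ll k_0$.

The remaining degrees form an interval $|k-k_0|<(\epsilon+o(1))k_0$. The sum of $[(k-k_0)^2+\kappa^2]^{-1}$ over this interval is asymptotic to $\pi/\kappa$. The numerator in $\Phi$ is $(b/c+o(1))k^{2-\gamma}$ for $k<L$ and zero otherwise. Letting $\epsilon\to0$ slowly, we arrive at
\begin{equation}
\sigma^2\Phi\le(1+o(1))\,\frac{1-\phi}{1-\tau}\,\frac{\Gamma_*(k_0)}{\mu}+o(1), \label{lorentz}
\end{equation}
with equality if $\limsup k_0/L<1$.

\emph{Lower bound.} Suppose that $\Gamma(p^L)<\mu:=\rho\,\Gamma_*(L)$ along a sequence, with $0<\rho<1$. Choose $\alpha<1$ with $\alpha^{5/2-\gamma}>\rho$, and set $\omega=\sqrt{\bar a\alpha L}$. Then $\mu=o(\omega)$, because $\gamma>2$. Proposition~\ref{P2}(iii) gives $\sigma^2\Phi\le1+o(1)$, so along a subsequence $\bar a\Phi\to\phi\le\tau$. The equality in Eq.~\eqref{lorentz} now yields $\lim\sigma^2\Phi\ge\alpha^{5/2-\gamma}/\rho>1$, a contradiction.

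\emph{Upper bound.} Suppose that $\Gamma(p^L)>\rho\,\Gamma_*(L)$ along a sequence, with $\rho>1$. Choose $\theta<1$ so close to $1$ that
\begin{equation}
\theta>\frac{1-\theta\tau}{(1-\tau)\rho}. \label{theta}
\end{equation}
By Proposition~\ref{P2}(iv), there is a point $z$ with $\mu\ge\rho\,\Gamma_*(L)$ and $\sigma^2\Phi>\theta$. At fixed $L$ we have $\Phi\le L\Psi\to0$ as $\omega\to\infty$. We may therefore increase $\omega$ until $\sigma^2\Phi=\theta$.

The degrees that are out of tune contribute $o(1)$, so there is $k\le L$ with $|z+km|=o(|z|)$. This means $z^2\sim-\bar ak$, whence $\mu=o(\omega)$ and $k_0\sim k\le L$. Equation \eqref{lorentz} with $\phi=\theta\tau$ now contradicts Eq.~\eqref{theta}. $\square$

\section{Leading eigenvalue and response of finite networks}\label{S5}

Stability of the tree does not by itself bound $\lambda_1$, which is sensitive to every cycle of the graph. In this section we control all cycles in the Chung-Lu ensemble \cite{CLV}.

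Let $\nu$ be a law on $[0,\infty)$ with mean $c\in(0,\infty)$. Draw i.i.d.\ weights $w_1,\dots,w_N$ from $\nu$ conditioned on $w\le\sqrt{cN}$, the structural cutoff. Given the weights, link $i$ and $j$ independently with probability $w_iw_j/(cN)$. These graphs converge locally in probability to the tree with $p_k=\int e^{-w}w^k\,\dd\nu/k!$ \cite{vdH}. The choice $w=c$ gives Erd\H{o}s-R\'enyi graphs.

\begin{theorem}\label{T3}
Let $C$ be this graph, and let the $D_i$ and $J_{ij}$ be as in the Introduction.

(a) Suppose that, for some $\delta>0$,
\begin{equation}
\int_{n^2\le w<(n+1)^2}w^2\,\dd\nu=O(n^{-\delta}). \label{delta}
\end{equation}
For every $\eta>0$ there is $\mu_*$ such that $\PP(\re\lambda_1<\mu_*)\ge1-\eta$ for all large $N$. If $(J,J')$ and $(-J,-J')$ have the same law, we may also require $\PP(I_N(\mu_*)\le1)\ge1-\eta$.

(b) Suppose that $\nu$ has a density asymptotic to $bw^{-\gamma}$, with $b>0$ and $2<\gamma<5/2$. Then $I_N(\mu)\to\infty$ in probability for every $\mu$. If $\E J>0$, then also $\re\lambda_1\to\infty$ in probability.
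\end{theorem}

Condition \eqref{delta} holds for Erd\H{o}s-R\'enyi graphs and for densities $O(w^{-\gamma})$ with $\gamma>5/2$. Up to a rescaling, the antagonistic Erd\H{o}s-R\'enyi model simulated in Ref.~\cite{MCN} satisfies all the hypotheses of (a).

To prove (a), we compare $\det(z-A)$ with a matching polynomial, which has no zeros for $\re z>0$. Their ratio is a sum over cycles, and we estimate it by inserting the nodes of the cycles into the graph one at a time. We may assume $\delta<1$, and we fix an integer $h_0\ge6/\delta$.

\subsection{Matching polynomials}

Let $V=\{1,\dots,N\}$ and $a_{ij}=-C_{ij}J_{ij}J_{ji}$. For $U\subset V$, let $M_U(z)$ be the sum over all matchings of $U$, with a factor $a_{ij}$ for each matched pair and a factor $z-D_i$ for each unmatched node. Expanding at $i\in U$ gives
\begin{equation}
g_i^U:=\frac{M_{U\setminus i}}{M_U}=\Big(z-D_i+\sum_{j\in U\setminus i}a_{ij}\,g_j^{U\setminus i}\Big)^{-1}. \label{HL}
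\end{equation}
By induction on $|U|$, for $\mu>0$ we have $M_U\ne0$ and $g_i^U$ satisfies Eq.~\eqref{pos}. This is the argument of Heilmann and Lieb \cite{HL}. Equation \eqref{HL} has the form of the cavity equation, but is exact on every graph.

We set $g_i^U=0$ for $i\notin U$. Appendix~\ref{AC} shows that, for $l\in U$,
\begin{equation}
\sum_{j\in U}\big|g_j^U-g_j^{U\setminus l}\big|\le\frac1\mu . \label{removal}
\end{equation}
By Eqs.~\eqref{HL} and \eqref{removal}, removing a node other than $i$ changes $1/g_i^U$ by at most $1/\mu$. For $\mu\ge1$, it therefore changes $|g_i^U|$ by at most a factor $2$.

For $H\subset V$ define $Y_H=|M_{V\setminus H}/M_V|$. Removing the nodes of $H$ in any order expresses $Y_H$ as a product of $|H|$ factors $|g_i^U|$. In particular $Y_H\le\mu^{-|H|}$.

A \emph{family} $\mathcal C$ is a set of node-disjoint oriented cycles of the graph, each of length at least $3$. We write $Y_{\mathcal C}$ for $Y_H$, with $H$ the set of nodes covered. In the permutation expansion of the determinant, fixed points give $z-D_i$ and transpositions give $a_{ij}$. Grouping these terms, as is classical \cite{Godsil}, we obtain
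\begin{equation}
\det(z-A)=\sum_{\mathcal C}\pm J(\mathcal C)\,M_{V\setminus\mathcal C},\qquad
\Big|\frac{\det(z-A)}{M_V}-1\Big|\le Y(z):=\sum_{\mathcal C\ne\emptyset}Y_{\mathcal C}. \label{cycles}
\end{equation}
Here $J(\mathcal C)$ is the product of the couplings along the cycles. Our aim is to show that $Y\le1/2$.

\subsection{The mean field of a subnetwork}

Let $k_j$ be the degree of $j$, and consider the event
\[
\mathcal E=\Big\{\sum_jw_j\ge cN/2,\quad\sum_j\big(w_j^{3/2}+k_j^{3/2}\big)\le BN\Big\}.
\]
Condition \eqref{delta} implies $\int w^{3/2}\dd\nu<\infty$. Given the weights, $k_j$ is a sum of independent Bernoulli variables with total mean $w_j\sum_{i\ne j}w_i/(cN)$. Hence $\E k_j^{3/2}$ is bounded as well. By Markov's inequality and the law of large numbers, we can fix $B$ so that $\PP(\mathcal E)\ge1-\eta/2$ for large $N$.

From now on constants may depend on $B$ and $h_0$, and $\mu$ and $N$ exceed a sufficiently large constant. Fix $\epsilon>0$ with $B^{2/3}\epsilon^{1/3}\le c/8$.

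\begin{lemma}\label{L2}
Let $m_U=\frac{\bar a}{cN}\sum_{j\in U}w_jg_j^U$. There is a constant $K_1$ such that, on $\mathcal E$, every $U$ with $|V\setminus U|\le\epsilon N$ satisfies
\begin{equation}
\re m_U\ge0,\qquad\bar a/8\le|z\,m_U|\le K_1 . \label{adm}
\end{equation}
\end{lemma}

\emph{Proof.} Let $\Delta=|z|^2/16$, and let $T$ be the set of nodes with $\max\{w_j,k_j\}>\Delta$. On $\mathcal E$, both $\Delta|T|$ and $\sum_{j\in T}w_j$ are at most $4BN/|z|$.

In $U_0=U\setminus T$ all degrees are at most $\Delta$. By induction over the subsets of $U_0$, Eq.~\eqref{HL} gives $|g_j|\le2/|z|$ and
\[
|1/g_j-z|\le1+2\Delta/|z|\le|z|/4 .
\]
Hence $|zg_j^{U_0}-1|\le1/3$. Removing the nodes of $T\cap U$ one by one and using Eq.~\eqref{removal}, we find
\[
\Big|\sum_{j\in U}w_jg_j^U-\sum_{j\in U_0}w_jg_j^{U_0}\Big|\le\frac1\mu\sum_{j\in T}w_j+\frac{\Delta|T|}{\mu}\le\frac{8BN}{\mu|z|}.
\]
By H\"older's inequality, the total weight of $V$ is at most $B^{2/3}N$, and that of $V\setminus U$ is at most $cN/8$. So the weight of $U_0$ lies between $cN/4$ and $B^{2/3}N$. This gives the upper bound, and also $|zm_U|\ge\bar a\,[1/6-8B/(c\mu)]\ge\bar a/8$. $\square$

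\subsection{The expected weight of a subgraph}

Let $\Lambda_{d,q}(z)$ be the supremum of $\E[w_1^d\,|z+w_1m|^{-q}]$ over all numbers $m$ that satisfy the inequalities \eqref{adm}. For such $m$, the number $s$ in Eq.~\eqref{detune} is comparable to $|z|$. Equations \eqref{detune} and \eqref{delta} give
\begin{equation}
\Lambda_{2,1}\le K\sum_{n\ge0}\frac{(n+1)^{-\delta}}{\mu+|n-s|}\le K|z|^{-\delta/2},\qquad \Lambda_{2,2}\le\frac K\mu,\qquad \Lambda_{0,2}+\Lambda_{1,2}\le\frac K{|z|^2}. \label{Lam}
\end{equation}
For the last bound, note that $|z+wm|\ge|z|/2$ when $w\le s^2/2$, while $1+w\le Kw^2/|z|^2$ otherwise.

\begin{lemma}\label{L3}
Let $F$ be a fixed graph on a set $H\subset V$ of $h$ nodes, with $|F|$ links and degrees $d_i\le h_0^2$. Put $d_i'=\min\{d_i,2\}$ and let $q\in\{1,2\}$. If $h\le\epsilon N$, then
\begin{equation}
\E\big[1_{\mathcal E}1_{F\subset C}\,Y_H^q\big]\le\prod_{i\in H}KN^{-d_i'/2}\Lambda_{d_i',q}. \label{plant}
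\end{equation}
If $h>\epsilon N$ and all $d_i\le2$, the left-hand side is at most $N^{-|F|}(K/\mu)^h$.
\end{lemma}

\emph{Proof.} Let $\E_F$ refer to the ensemble in which the links of $F$ are always present and everything else is unchanged. The left-hand side equals
\[
\E_F\Big[1_{\mathcal E}\,Y_H^q\prod_{i\in H}\big(w_i/\sqrt{cN}\big)^{d_i}\Big].
\]
Because of the cutoff, replacing $d_i$ by $d_i'$ can only increase it.

Write $H=\{i_1,\dots,i_h\}$ and $U_r=V\setminus\{i_1,\dots,i_r\}$, so that $Y_H=\prod_r|g_{i_r}^{U_{r-1}}|$. Let $\chi_r$ be the indicator that $m_{U_r}$ satisfies Eq.~\eqref{adm}. It depends only on the subnetwork on $U_r$, including its weights. For $h\le\epsilon N$, Lemma~\ref{L2} gives $1_{\mathcal E}\le\prod_r\chi_r$.

Condition on the subnetwork on $U_r$ and on $w_i$, where $i=i_r$. The terms $a_{ij}g_j^{U_r}$ in Eq.~\eqref{HL} are then independent and satisfy the hypothesis of Lemma~\ref{L1}. Their total mean differs from $w_im_{U_r}$ by at most $d_i/\mu$. So the conditional mean of $|g_i^{U_{r-1}}|^q$ is at most $K|z+w_im_{U_r}|^{-q}$. Averaging over $w_i$, which is independent of that subnetwork, we obtain
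\[
\E_F\Big[\chi_r\,w_i^{d_i'}\,\big|g_i^{U_{r-1}}\big|^q\;\Big|\;\text{subnetwork on }U_r\Big]\le K\Lambda_{d_i',q}.
\]
The factors with index larger than $r$ depend only on the subnetwork on $U_r$. Applying this bound for $r=1,2,\dots,h$ in turn proves Eq.~\eqref{plant}.

For $h>\epsilon N$ use $Y_H\le\mu^{-h}$. On $\mathcal E$, the inequality between arithmetic and geometric means gives $\prod_{i\in H}(1+w_i)^2\le(1+B^{2/3}/\epsilon)^{2h}$, and the claim follows. $\square$

\subsection{Absence of unstable eigenvalues}

Since $\|A\|\le N$, we only need to consider $|z|\le3N$. Split $Y=Y_{\rm long}+Y_{\rm short}$, where the long families are those that cover at least $h_0$ nodes.

\emph{Long families.} At most $\binom Nh h!\le N^h$ possible families cover $h$ nodes. By Lemma~\ref{L3} and Eq.~\eqref{Lam},
\begin{equation}
\E[1_{\mathcal E}Y_{\rm long}]\le\sum_{h\ge h_0}\big(K|z|^{-\delta/2}\big)^h+\sum_{h>\epsilon N}(K/\mu)^h\le K|z|^{-3}. \label{long}
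\end{equation}

\emph{Short families.} For small $\delta$, the same bound on the mean of $Y_{\rm short}$ decays too slowly in $\omega$. Instead, let $Z$ be the sum of $Y_{\mathcal C_1}\cdots Y_{\mathcal C_{h_0}}$ over all sequences of $h_0$ short families in which each family contains a node not covered by its predecessors.

The predecessors cover at most $h_0^2$ nodes. They therefore rule out at most $K$ nonempty families, each with $Y_{\mathcal C}\le\mu^{-3}$. Summing over the last family first, we get
\begin{equation}
Z\ge\big(Y_{\rm short}-K\mu^{-3}\big)_+^{h_0}. \label{Zlow}
\end{equation}
The union of such a sequence is a graph $F$ with all degrees at least $2$. Its node set $H$ has size $h$ with $h_0\le h\le h_0^2$, and there are at most $KN^h$ possible sequences for each $h$.

Moreover $\prod_rY_{\mathcal C_r}\le KY_H$. Indeed, each $i\in H$ supplies at least one factor $|g_i^U|$ on the left, with $V\setminus U\subset H$. By the remark after Eq.~\eqref{removal}, this factor is at most $2^h$ times the factor of $i$ in $Y_H$. All the other factors are at most $1$. Lemma~\ref{L3} now gives
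\begin{equation}
\E[1_{\mathcal E}Z]\le K\sum_{h=h_0}^{h_0^2}\Lambda_{2,1}^h\le K|z|^{-3}. \label{short}
\end{equation}

\emph{Uniformity in $z$.} Both $Y_{\rm long}$ and $Z$ are sums of moduli of analytic functions. Each is therefore bounded by its average over a unit disc. Let $\Omega=\{\re z\ge\mu_*,\ |z|\le2N\}$. By Eqs.~\eqref{long} and \eqref{short},
\[
\E\Big[1_{\mathcal E}\sup_\Omega\,(Y_{\rm long}+Z)\Big]\le K\int_{|z|\ge\mu_*-1}\frac{\dd^2z}{|z|^3}\le\frac K{\mu_*}.
\]
If this supremum is at most $8^{-h_0}$ and $\mu_*$ is large, Eq.~\eqref{Zlow} gives $Y\le1/2$ on $\Omega$. Hence the event
\[
\mathcal G=\mathcal E\cap\Big\{\sup_\Omega Y\le1/2\Big\}
\]
has probability at least $1-\eta/2-K/\mu_*$. On $\mathcal G$, Eq.~\eqref{cycles} shows that $|\det(z-A)|\ge|M_V|/2>0$ on $\Omega$. This proves the first assertion of (a).

\subsection{The integrated response}

The expansion of a cofactor, analogous to Eq.~\eqref{cycles}, reads
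\[
\det(z-A)\,G_{vo}=\sum_{P,\mathcal C}\pm J(P)J(\mathcal C)\,M_{V\setminus(P\cup\mathcal C)} .
\]
Here $P$ is a self-avoiding path from $o$ to $v$, reduced to one node if $v=o$. The family $\mathcal C$ is disjoint from $P$ and may be empty.

Multiply each pair $(J_{ij},J_{ji})$ by an independent uniform sign. Under the symmetry assumption this preserves the law of $A$. It leaves $\mathcal G$ and all the $M_U$ unchanged. Terms with different sets of links are orthogonal under the average over the signs. A given set of links on $h$ nodes occurs in at most $2^h$ terms, which differ by the orientations of the cycles. On $\mathcal G$ and for $z\in\Omega$, the sign average of $|G_{vo}|^2$ is therefore at most
\[
4\sum_{P,\mathcal C}2^{h}\,Y_{P\cup\mathcal C}^2,\qquad h=|P\cup\mathcal C| .
\]
Closing $P$ into a cycle turns $(o,v,P,\mathcal C)$ into a permutation of $h$ nodes with one marked node. So there are at most $hN^h$ possible configurations. Each has $h-1$ links, and the node $o$ has degree at most $1$. Lemma~\ref{L3} with $q=2$ and Eq.~\eqref{Lam} give
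\[
\E\Big[1_{\mathcal G}\frac1N\sum_{o,v}|G_{vo}|^2\Big]\le\frac K{|z|^2}\sum_{h\ge1}h\Big(\frac K\mu\Big)^{h-1}+\sum_{h>\epsilon N}h\Big(\frac K\mu\Big)^h\le\frac K{|z|^2}.
\]
For $|z|>2N$ the same bound follows from $\|G\|\le2/|z|$. By Eq.~\eqref{planch}, $\E[1_{\mathcal G}I_N(\mu_*)]\le K/\mu_*$. Markov's inequality completes the proof of (a).

\subsection{Below the threshold}

Under the hypothesis of (b), a Poisson variable with mean in $[n^2,(n+1)^2)$ falls in the same interval with probability bounded below. The sum in Eq.~\eqref{Q} is thus at least $n^{5-2\gamma}/K$ for large $n$, and Theorem~\ref{T1} gives $I_N(\mu)\to\infty$.

For $\E J>0$ we use the mechanism of Ref.~\cite{CLV}. Given the weights, the mean of $A$ is $(\E J)\,\bm w\bm w^T/(cN)$, up to a bounded diagonal matrix. By Chebyshev's inequality, the nonzero eigenvalue $\lambda_0$ of this symmetric rank-one matrix is of order $N^{(3-\gamma)/2}$ with high probability.

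The centered off-diagonal part of $A$ is a sum of independent matrices $X_{ij}$, $i<j$, of norm at most $2$. The matrix Bernstein inequality \cite{Tropp} states that
\[
\PP\Big(\Big\|\sum X_{ij}\Big\|\ge x\Big)\le2N\exp\Big(-\frac{x^2}{2\Sigma+4x/3}\Big),\qquad
\Sigma=\max\Big\{\Big\|\sum\E X_{ij}X_{ij}^T\Big\|,\Big\|\sum\E X_{ij}^TX_{ij}\Big\|\Big\}.
\]
Here $\Sigma\le\max_iw_i\sum_jw_j/(cN)=O(\sqrt N)$ with high probability. The centered part thus has norm $O(N^{1/4}\sqrt{\log N})$, which is $o(\lambda_0)$ for $\gamma<5/2$. By the Bauer-Fike theorem and the continuity of eigenvalues, $A$ has an eigenvalue $(1+o(1))\lambda_0$. $\square$

\section{Conclusions and outlook}\label{S6}

For bounded predator-prey couplings satisfying Eq.~\eqref{couplings}, transient stabilizability of an infinite uncorrelated network depends on the degree distribution alone. What matters is the number of neighbors of a hub that have nearly the same degree. This places the threshold for power laws at $\gamma=5/2$, well inside the range of infinite degree variance. Below the threshold, Eq.~\eqref{rate} extends to reciprocal links a form of the universality found in Ref.~\cite{TNV}: to leading order, the growth rate depends on the couplings through a single combination of moments.

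Several questions are not settled here. For $\gamma<5/2$ and $\E J\le0$ we have proved that the response diverges, but not that $\re\lambda_1$ does. Theorem~\ref{T3}(a) bounds $\re\lambda_1$ in probability without identifying its limit. It also does not cover the borderline $\gamma=5/2$, exactly prescribed degrees, or weights above the structural cutoff.

It would be natural to study degree correlations next. The resonance picture suggests that they matter mainly through the links between nodes of almost equal degree.

\appendix

\section{Convergence of the cavity iteration}\label{AA}

We prove convergence for large real $z$ and then use analyticity, as is customary for monomer-dimer models \cite{BLS,AC}.

Let $g^{(n)}$ be the $n$th iterate of Eq.~\eqref{cavity}, with $g^{(0)}=0$. By induction it is analytic for $\mu>0$ and satisfies Eq.~\eqref{pos}. For real $z=\mu$ it is nonnegative. Choose $k_1$ with $\sum_{k\le k_1}\hat p_k\ge1/2$. For $n\ge1$ and large $\mu$,
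\[
\E g^{(n)}\ge\frac1{2(\mu+1+k_1/\mu)}\ge\frac1{4\mu}.
\]
Next,
\[
g_v^{(n+2)}-g_v^{(n+1)}=-g_v^{(n+2)}g_v^{(n+1)}\sum_{l\in\partial v}a_{vl}\big(g_l^{(n+1)}-g_l^{(n)}\big).
\]
In the term with index $l$, drop the child $l$ from both denominators. This increases the prefactor and makes it independent of that child. The Cauchy-Schwarz inequality and Lemma~\ref{L1} give
\begin{equation}
\E\big|g^{(n+2)}-g^{(n+1)}\big|\le K\,\E\big|g^{(n+1)}-g^{(n)}\big|\ \sum_{k\ge1}\frac{k\,\hat p_k}{[\mu+(k-1)\bar a/(4\mu)]^2}. \label{contract}
\end{equation}
The terms of the last sum are at most $K\hat p_k$ and tend to zero as $\mu\to\infty$. So the sum tends to zero, and the iteration is a contraction for large $\mu$.

Almost surely, the iterates thus converge at every node and every large rational $\mu$. They are locally bounded in $\re z>0$, so Vitali's theorem extends the convergence to this half-plane.

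\section{Proof of Proposition \ref{P1}}\label{AB}

In this appendix $\mu>0$ is fixed and $z$ is a free variable. Suppose that $I_N(\mu)\le B$ with probability bounded below along a subsequence. We show that $\Gamma\le\mu$.

Since the $D_i$ and the coupling pairs are i.i.d., the graphs carrying these marks also converge locally in probability. We can therefore select deterministic realizations $A_N$ that converge locally to the marked tree and satisfy $I_N(\mu)\le B$.

Root $A_N$ at a uniform node $o$. By Skorokhod's theorem we may assume that the rooted networks converge almost surely, and we identify their growing balls with those of the tree. Put $T_N=\int_0^\infty e^{-2\mu t}|e^{A_Nt}e_o|^2\dd t$. Then $\E T_N\le B$, and for $\re z>\mu$,
\begin{equation}
|G_N(z)e_o|^2\le\frac{T_N}{2(\re z-\mu)}. \label{TN}
\end{equation}

\emph{Step 1: an approximate solution.} Fix a large real $z$. Then $\Phi(z)$ is as small as we wish, by the bound on the sum in Eq.~\eqref{contract}. Let $u^{[n]}$ be the restriction of $u$ to the ball of radius $n\ge2$, and let $r=e_o-(z-A)u^{[n]}$.

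The vector $r$ vanishes except at distances $n$ and $n+1$. Let $v'$ be the parent of $v$. At distance $n+1$ we have $r_v=J_{vv'}u_{v'}$. At distance $n$ we have $r_v=J_{vv'}u_{v'}\,g_v\sum_la_{vl}g_l$. In both cases $|r_v|\le|u_{v'}|$. The summation over paths that led to Eq.~\eqref{Wn} now gives
\[
\E|r|^2\le K(K\Phi)^{n-1}\longrightarrow0\qquad(n\to\infty).
\]

\emph{Step 2: convergence of resolvent entries.} Let $r_N=e_o-(z-A_N)u^{[n]}$. For fixed $n$ we have $|r_N|\to|r|$ almost surely. For $v$ within distance $R\le n$ of the root,
\[
|G_N(z)_{vo}-u_v(z)|=|(G_Nr_N)_v|\le|G_N^Te_v|\,|r_N| .
\]
We claim that the maximum of $|G_N^Te_v|$ over these $v$ is bounded in probability. By Eq.~\eqref{TN}, $\sum_v|G_N^Te_v|^2\le BN$. So at most $BN/x$ nodes have $|G_N^Te_v|^2>x$. Among the roots whose ball of radius $2R$ has at most $x'$ nodes, at most $BNx'/x$ lie within distance $R$ of such a node. Choosing first $x'$ and then $x$ large proves the claim.

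Letting $N\to\infty$ and then $n\to\infty$, we conclude that $G_N(z)_{vo}\to u_v(z)$ in probability, uniformly on every ball.

\emph{Step 3: continuation.} Along a subsequence, this convergence holds almost surely for all $v$ and all large rational $z$. By Fatou's lemma, $T_\infty=\liminf T_N$ has mean at most $B$.

For each realization, take a further subsequence with $T_N\to T_\infty$. By Eq.~\eqref{TN} and Vitali's theorem, $G_N(z)_{vo}\to u_v(z)$ along it for all $\re z>\mu$. Plancherel's theorem and Fatou's lemma give
\[
\frac1{2\pi}\int\sum_v|u_v(\mu'+\ii\omega)|^2\,\dd\omega\le T_\infty\qquad\text{for all }\mu'>\mu .
\]
Taking the mean shows that $\Gamma\le\mu$. $\square$

\section{Derivation of Eq.~\eqref{removal}}\label{AC}

The argument is a recursive form of the Christoffel-Darboux identity for matching polynomials \cite{HL,Godsil}. Write $\Delta_{jl}^U=g_j^U-g_j^{U\setminus l}$ and $U'=U\setminus l$.

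For distinct $j,l\in U$, both $g_j^Ug_l^{U\setminus j}$ and $g_l^Ug_j^{U'}$ equal $M_{U\setminus\{j,l\}}/M_U$. This implies the symmetry $g_l^U\Delta_{jl}^U=g_j^U\Delta_{lj}^U$, which holds trivially for $j=l$. For $j\ne l$, Eq.~\eqref{HL} then gives
\[
\Delta_{jl}^U=g_l^Ug_j^{U'}\Big(\frac1{g_l^{U\setminus j}}-\frac1{g_l^U}\Big)
=-g_l^U\sum_{i\in U'}a_{li}\,g_j^{U'}\Delta_{ij}^{U'}
=-g_l^U\sum_{i\in U'}a_{li}\,g_i^{U'}\Delta_{ji}^{U'} .
\]
We claim that $|g_l^U|\sum_{j\in U}|\Delta_{jl}^U|\le\re g_l^U/\mu$. Assume this for $U'$. Since $\Delta_{ll}^U=g_l^U$ and $D_l\le0$,
\[
|g_l^U|\sum_{j\in U}|\Delta_{jl}^U|\le|g_l^U|^2\Big(1+\frac1\mu\sum_{i\in U'}a_{li}\re g_i^{U'}\Big)\le\frac{\re g_l^U}{\mu}.
\]
The claim follows by induction on $|U|$. Dividing by $|g_l^U|$ gives Eq.~\eqref{removal}.

\end{document}
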